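\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ds}{\mathcal{D}^{\mathrm{same}}}
\newcommand{\Do}{\mathcal{D}^{\mathrm{opp}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ulg}{ULG}
\DeclareMathOperator{\ns}{NS}
\DeclareMathOperator{\perf}{perf}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\infl}{infl}
\DeclareMathOperator{\sgn}{sgn}

\title{Must Numerical Scores Be Concentrated to Beat Letter Grades?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micha, Sekar, and Shah introduced a model in which a grade motivates or demotivates a student for her next evaluation. For two evaluations, they showed that numerical scoring is at least as good as uniform letter grading when demotivation is the stronger effect. Besides symmetry and shape conditions, their theorem needs uniformly distributed true qualities and scores that are concentrated at the scale of one grade interval.

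We remove the concentration condition for symmetric noise. With a uniform prior and an ex-post single-peaked score model with symmetric noise, every midpoint letter grading scheme, uniform or not, stochastically increases the distance between grade and true quality. So when demotivation is stronger, numerical scoring is at least as good as every such scheme that does not inflate the average score. With a normal prior and normal noise on the real line, this stochastic comparison holds for all schemes exactly when the noise variance is at most the prior variance.

For skewed noise, under the remaining assumptions of their theorem, we lower the concentration constant from $2(\gamma+1)$, which is at least $4$ and may be infinite, to $3.63$. We also show that $3.3$ does not suffice.
\end{abstract}

\section{Introduction}

A grade reports on one exam, but it can also influence the next. Micha, Sekar, and Shah~\cite{MSS} model this by letting each student compare her grade with her true quality. A pleasant surprise raises her quality, and an unpleasant one lowers it. A letter grade is read as the midpoint of its score interval.

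Rounding helps some students and hurts others. Suppose that all scores in $[70,80)$ are reported as $75$. A student of quality $72$ who scores $71$ is now encouraged, while a student of quality $79$ who scores $78$ sees her disappointment quadruple. The main theorem of~\cite{MSS} (Theorem~3 in the arXiv version, whose numbering we follow) gives conditions under which the balance favors numerical scores when demotivation is stronger, and uniform letter grades when motivation is stronger.

The most restrictive of these conditions concerns students whose quality and score lie in the same grade interval. It asks that the two be at least $2(\gamma+1)$ times as likely to lie on the same side of the midpoint as on opposite sides. Here $\gamma\in[1,\infty]$ measures the asymmetry of the score model. Theorem~4 of~\cite{MSS} has the constant $3$ for score densities of the form $\ell(|s-q|)$ with $\ell$ non-increasing. For such a density, a uniform prior, and $T$ grades, the ratio in question is at most $\ell(0)/\ell(1/T)$. This tends to $1$ if $\ell$ is continuous at $0$, so the condition fails for all large $T$. We therefore ask:
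\begin{quote}
\emph{when can numerical scoring be compared with all letter grading schemes at once, and when is concentration really needed?}
\end{quote}

\smallskip\noindent\textbf{Our results.}
All our results concern two evaluations and midpoint grades.

Our main result (Theorem~\ref{thm:main}) assumes a uniform prior and an ex-post single-peaked score model with symmetric noise. The spread and shape of the noise may vary with the quality. We show that every letter grading scheme then stochastically increases the distance between grade and quality, with no concentration condition. Hence numerical scoring is at least as good as a given scheme for all coefficients that favor demotivation if and only if the scheme does not inflate the average score. For jointly symmetric distributions and symmetric schemes, the comparison extends to non-linear responses whose difference is monotone (Corollary~\ref{cor:main}). Non-uniform schemes and non-linear responses were both left open in~\cite{MSS}.

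Next, we allow non-uniform priors, with additive noise on the real line. For a normal prior and normal noise, the stochastic comparison holds for all schemes if and only if the noise variance is at most the prior variance (Theorem~\ref{thm:normal}). For the uniform grid of width $1/T$ and any symmetric single-peaked noise, the comparison holds in expectation if the prior density has total variation at most $\frac{3\sqrt3}{2}T$. This constant is optimal (Theorem~\ref{thm:tv}).

Finally, we allow skewed noise. Keeping all other assumptions of \cite[Theorem~3]{MSS}, we replace $2(\gamma+1)$ by $(5+3\sqrt{10})/4<3.63$ (Theorem~\ref{thm:skew}). The statement is false with the constant $3.3$ (Theorem~\ref{thm:lower}). We do not determine the optimal constant within this range.

\smallskip\noindent\textbf{Related work.}
The closest work is~\cite{MSS}, and we know of no later strengthening of its theorems. We reuse its reflection argument in Corollary~\ref{cor:main} and three of its estimates in Theorem~\ref{thm:skew}. Other theories of coarse grading rest on competition for status~\cite{DG} or on disclosure to employers~\cite{Liu}.

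Our tools have classical relatives. In dithered quantization, a uniformly random offset makes the rounding error on a uniform grid independent of the signal~\cite{Sch}. With Anderson's inequality~\cite{And}, this gives our stochastic comparison in the idealized case of a flat prior, a uniform grid, and additive symmetric single-peaked noise. Lemma~\ref{lem:swap} is an interchange argument of the kind used for the likelihood ratio order~\cite{SY}. D\"umbgen and Leuenberger~\cite{DL} use the total variation of a density to bound its non-uniformity modulo one, an idea that Theorem~\ref{thm:tv} shares. Chen~\cite{Chen} bounds how much rounding to a non-uniform grid changes moments, whereas we need the direction of a change.

\section{Model}

We use the model of~\cite{MSS}, and write $x_+=\max\{x,0\}$.

\smallskip\noindent\textbf{True qualities and scores.}
A student has a quality $q\sim\Q$ with density $f_\Q$, and a score $s\sim\Sc(q)$ with density $f_\Sc(\cdot\,;q)$. We call $z=s-q$ the \emph{noise}. Unless stated otherwise, $q\in(0,1)$ and $s\in[0,1]$, and densities are extended by zero. The joint density of $(q,z)$ is
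\[
g(q,z)=f_\Q(q)\,f_\Sc(q+z;q).
\]
When we work on the real line, we assume finite first moments. Scores are \emph{unbiased} if $\E[s\mid q]=q$. This is a standing assumption in~\cite{MSS}. Our positive results do not invoke it, and our counterexamples satisfy it.

\smallskip\noindent\textbf{Shape conditions.}
The following notions are from~\cite{MSS}. Monotonicity is required on each side separately, and density values at $s=q$ are ignored.
\begin{itemize}
\item $\Q$ and $\Sc$ are \emph{jointly symmetric} if $(q,s)$ and $(1-q,1-s)$ have the same density.
\item $\Sc$ is \emph{ex-ante single-peaked} if $f_\Sc(s;q)$ does not increase as $s$ moves away from $q$.
\item $\Sc$ is \emph{ex-post single-peaked} if $f_\Sc(s;q)$ does not increase as $q$ moves away from $s$.
\item $\Sc$ is \emph{probabilistic single-dipped} if, for each $x$, $\Pr[s\text{ lies between }q\text{ and }x\mid q]$ does not decrease as $q$ moves away from $x$.\footnote{This is the property described in words and used in the proofs of~\cite{MSS}. The inequality printed in their Definition~5 points the other way.}
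\item $\Sc$ is \emph{strongly symmetric} if $f_\Sc(s;q)=\ell(|s-q|)$ for a non-increasing $\ell$.
\end{itemize}

\smallskip\noindent\textbf{Grades.}
A \emph{letter grading scheme} $B$ partitions the score range into at most countably many intervals of bounded length, and maps each score to the midpoint of its interval. It is \emph{symmetric} if $B(1-s)=1-B(s)$ almost everywhere. An example is uniform letter grading, $\ulg_T(s)=(\lfloor Ts\rfloor+\frac12)/T$, a formula that we also use outside $[0,1]$. Numerical scoring is $\ns(s)=s$.

For fixed $T$, let $\Ds$ be the event that $q$ and $s$ lie in the same interval of $\ulg_T$ and on the same side of its midpoint. Let $\Do$ be the event that they lie in the same interval and on opposite sides.

\smallskip\noindent\textbf{(De)motivation.}
Fix $\alpha_m,\alpha_d\in[0,1]$. A grade $b$ changes the quality by $h(q,b)=\alpha_m(b-q)_+-\alpha_d(q-b)_+$. The performance of $B$ is $\perf(B)=\E[h(q,B(s))]$.

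\smallskip\noindent\textbf{Goal.}
We say that \emph{the standard ranking holds for $B$} if $\perf(\ns)\ge\perf(B)$ whenever $\alpha_m\le\alpha_d$, and $\perf(\ns)\le\perf(B)$ whenever $\alpha_m\ge\alpha_d$. For $B=\ulg_T$, this is the conclusion of Theorems~2--4 of~\cite{MSS}.

\section{Theoretical Results}

The comparison depends on two quantities, the \emph{inflation} and the \emph{gap}:
\[
\infl(B)=\E[B(s)-s],\qquad \gap(B)=\E\big[\,|B(s)-q|-|s-q|\,\big].
\]
Indeed, the identity $x_+=(x+|x|)/2$ gives
\begin{equation}\label{eq:perf}
\perf(B)-\perf(\ns)=\frac{\alpha_m+\alpha_d}{2}\infl(B)+\frac{\alpha_m-\alpha_d}{2}\gap(B).
\end{equation}
If $\Q$ and $\Sc$ are jointly symmetric and $B$ is symmetric, then $\E[B(s)]=\E[s]=\frac12$. In that case the standard ranking is equivalent to $\gap(B)\ge0$, as in \cite[Theorem~1]{MSS}. We begin with a stronger property.

\begin{definition}[Error Amplification]
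A scheme $B$ \emph{amplifies errors} if $\Pr[|B(s)-q|>t]\ge\Pr[|s-q|>t]$ for all $t\ge0$.
\end{definition}

Integrating over $t$ shows that such a scheme has $\gap(B)\ge0$.

\begin{definition}[Symmetric Noise]
$\Sc$ has \emph{symmetric noise} if $f_\Sc(q+z;q)=f_\Sc(q-z;q)$ for all $q$ and all $z\in\R$.
\end{definition}

\begin{definition}[Doubly Single-Peaked Distributions]
$\Q$ and $\Sc$ are \emph{doubly single-peaked} if $g(q',z')\le g(q,z)$ for all reals with $zz'>0$ and $|z'|=|z|+|q'-q|$.
\end{definition}

For a uniform prior, the instances of this inequality with $q'+z'=q+z$ express ex-post single-peakedness. The remaining instances are their mirror images.

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}
\item $\Q$ is uniform; and
\item $\Sc$ is ex-post single-peaked and has symmetric noise.
\end{enumerate}
Then every letter grading scheme amplifies errors. More generally, this holds whenever $\Q$ and $\Sc$ are doubly single-peaked.
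\end{theorem}

For an example, take the triangular density $f_\Sc(s;q)=(w(q)-|s-q|)_+/w(q)^2$, where $w$ is any $1$-Lipschitz function with $0<w(q)\le\min\{q,1-q\}$. These scores are unbiased and stay in $[0,1]$. They are ex-post single-peaked by Lemma~\ref{lem:tri} in Appendix~\ref{app:lemmas}, so the theorem applies. In contrast, the parameter of~\cite{MSS} is $\gamma=\sup_{a,b}f_\Sc(a;b)/f_\Sc(b;a)$. For $w(q)=\min\{q,1-q\}$ it is infinite, because $f_\Sc(0.1;0.5)>0=f_\Sc(0.5;0.1)$.

The proof matches students who receive the same letter, in such a way that the score error of one is the grade error of the other.

\begin{lemma}\label{lem:swap}
Let qualities and scores be real-valued. Suppose that for all $m,x,y\in\R$ with $0<|y|<|x|$,
\begin{equation}\label{eq:four}
g(m+x,y)+g(m-x,-y)\ \ge\ g(m+y,x)+g(m-y,-x).
\end{equation}
Then every letter grading scheme amplifies errors.
\end{lemma}

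\begin{proof}
Fix $t\ge0$ and a grade interval $I$ with midpoint $m$ and length $2a$. Put $x=q-m$ and $y=s-q$, so that $(x,y)$ has density $g(m+x,y)$. Up to a null set, $s\in I$ means $|x+y|\le a$. On this event, $|B(s)-q|=|x|$ and $|s-q|=|y|$. Let
\[
R=\{(x,y):|x+y|\le a,\ |y|\le t<|x|\}.
\]
The constraint $|x+y|\le a$ is unchanged when $x$ and $y$ are exchanged. Hence
\[
\Pr[s\in I,\ |B(s)-q|>t]-\Pr[s\in I,\ |s-q|>t]=\iint_R\big(g(m+x,y)-g(m+y,x)\big)\,dx\,dy.
\]
The set $R$ is invariant under $(x,y)\mapsto(-x,-y)$. So twice this integral equals the integral over $R$ of the left side of~\eqref{eq:four} minus its right side, which is non-negative. Now sum over all $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that Assumptions 1 and 2 make the distributions doubly single-peaked. Let $zz'>0$ and $|z'|=|z|+|q'-q|$. We may assume that $q\ne q'$ and $g(q',z')>0$. Since $g$ is even in its second argument, we may also assume that $z$ and $z'$ have the sign of $q-q'$. Then $q+z$ and $q'+z'$ are the same score $s$, and $q$ lies strictly between $q'\in(0,1)$ and $s\in[0,1]$. Thus $q\in(0,1)$ and
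\[
g(q',z')=f_\Sc(s;q')\le f_\Sc(s;q)=g(q,z).
\]

Now let the distributions be doubly single-peaked, and let $0<|y|<|x|$.
\begin{itemize}
\item If $xy>0$, then $|x|=|y|+|x-y|$, so $g(m+x,y)\ge g(m+y,x)$.
\item If $xy<0$, then $|x|=|y|+|x+y|$, so $g(m+x,y)\ge g(m-y,-x)$.
\end{itemize}
In either case, adding the same inequality for $(-x,-y)$ gives~\eqref{eq:four}. Lemma~\ref{lem:swap} finishes the proof.
\end{proof}

\begin{corollary}\label{cor:main}
Let $B$ amplify errors, as every letter grading scheme does under Theorem~\ref{thm:main}.
\begin{enumerate}
\item We have $\perf(\ns)\ge\perf(B)$ for all $\alpha_m\le\alpha_d$ if and only if $\infl(B)\le0$.
\item If $\Q$ and $\Sc$ are jointly symmetric and $B$ is symmetric, the standard ranking holds for $B$.
\item Under the symmetry assumptions of part 2, let the response be $h(q,b)=\psi_m(b-q)$ for $b\ge q$ and $h(q,b)=-\psi_d(q-b)$ for $b<q$, with finite expectations. Then $\perf(\ns)\ge\perf(B)$ if $\psi_d-\psi_m$ is non-decreasing, and $\perf(\ns)\le\perf(B)$ if it is non-increasing.
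\end{enumerate}
\end{corollary}

\begin{proof}
Parts 1 and 2 follow from~\eqref{eq:perf}. For necessity in part 1, take $\alpha_m=\alpha_d>0$. For part 3, the reflection $(q,s)\mapsto(1-q,1-s)$ shows that $B(s)-q$ is symmetrically distributed. It has no atom at $0$, so
\[
\perf(B)=-\tfrac12\,\E\big[(\psi_d-\psi_m)(|B(s)-q|)\big].
\]
The same formula holds for $\ns$. Stochastic dominance orders the expectations of monotone functions.
\end{proof}

Part 3 covers $\psi_m=\alpha_m\psi$ and $\psi_d=\alpha_d\psi$ for any non-decreasing $\psi$, including the power functions of prospect theory~\cite{TK}.

We next turn to strongly symmetric score models, which need some care. If scores are confined to $[0,1]$, normalization requires $\int_0^q\ell+\int_0^{1-q}\ell=1$ for all $q$. Then $\ell(q)=\ell(1-q)$ almost everywhere, so $\ell$ is constant on $(0,1)$. There are three natural ways around this degeneracy. One can let scores range over $\R$, as we do in the next two theorems. One can truncate them, as we do in Section~\ref{sec:exp}. Or one can require strong symmetry only inside grade intervals, as suggested in~\cite{MSS} and treated in Proposition~\ref{prop:local}.

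\begin{theorem}\label{thm:normal}
Let qualities and scores range over $\R$, with $f_\Sc(s;q)=\ell(|s-q|)$. Suppose that for some $\tau>0$,
\begin{enumerate}
\item $f_\Q$ is positive and $\log f_\Q(q)+q^2/(2\tau^2)$ is convex; and
\item $\ell(y)\,e^{y^2/(2\tau^2)}$ is non-increasing on $[0,\infty)$.
\end{enumerate}
Then every letter grading scheme amplifies errors.

In particular, this holds for a normal prior of variance $\sigma^2$ and normal noise of variance $\tau^2\le\sigma^2$. If instead $\tau^2>\sigma^2$, some letter grading scheme has a negative gap.
\end{theorem}

Sums of log-convex functions are log-convex. So Assumption 1 also covers every finite mixture of normal priors with variances at least $\tau^2$, even a skewed or multimodal one.

\begin{proof}
Fix $m$. Let
\[
\rho(x)=\big(f_\Q(m+x)+f_\Q(m-x)\big)e^{x^2/(2\tau^2)},\qquad L(y)=\ell(|y|)\,e^{y^2/(2\tau^2)}.
\]
By Assumption 1, both summands of $\rho$ are log-convex. Hence $\rho$ is convex and even, so it is non-decreasing in $|x|$. By Assumption 2, $L$ is non-increasing in $|y|$. For $|y|<|x|$, the left side of~\eqref{eq:four} minus its right side is therefore
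\[
e^{-(x^2+y^2)/(2\tau^2)}\big(\rho(x)L(y)-\rho(y)L(x)\big)\ge0,
\]
and Lemma~\ref{lem:swap} applies.

For the converse, let $\mu$ be the prior mean, and use $[\mu-a,\mu+a)$ as a grade interval. As $a\to\infty$, its contribution to the gap tends to
\[
\E|q-\mu|-\E|z|=\sqrt{2/\pi}\,(\sigma-\tau)<0.
\]
Cover the rest of the line by intervals of length $1/a$. Together they contribute at most $1/(2a)$, so the gap is negative for large $a$.
\end{proof}

For uniform letter grading, no relation between the prior and the noise is needed. Let $V(\Q)$ be the total variation of $f_\Q$ as a function on $\R$.

\begin{theorem}\label{thm:tv}
Let scores range over $\R$, let $\Sc$ be strongly symmetric, and let $V(\Q)<\infty$. Fix $T$, and put $G_0=\E|z+U|-\E|z|$, where $U$ is uniform on $[-\frac1{2T},\frac1{2T}]$ and independent of $z$. Then $G_0>0$ and
\[
\big|\gap(\ulg_T)-G_0\big|\le\frac{2\,V(\Q)}{3\sqrt3\,T}\,G_0.
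\]
Consequently, if $V(\Q)\le\frac{3\sqrt3}{2}T$, then $\gap(\ulg_T)\ge0$, and under joint symmetry the standard ranking holds for $\ulg_T$. Both consequences fail if $\frac{3\sqrt3}{2}$ is replaced by any larger constant.
\end{theorem}

The uniform prior has $V(\Q)=2<\frac{3\sqrt3}{2}$. So with real-valued scores, the concentration assumption of \cite[Theorem~4]{MSS} can be deleted for every $T$.

\begin{proof}
Write $B=\ulg_T$. Rescale so that grade intervals have length $2$ and their midpoints are the even integers. The prior density $\pi$ then has total variation $V(\Q)/(2T)$. Following Khintchine~\cite{Khi}, write $\ell(y)=\nu((y,\infty))$ almost everywhere, where $\nu$ is a measure on $(0,\infty)$ with $\int2w\,d\nu(w)=1$. Then
\[
\gap(B)=\iint\pi(q)\,\Gamma_w(q)\,dq\,d\nu(w),\qquad
\Gamma_w(q)=\int_{q-w}^{q+w}\big(|B(s)-q|-|s-q|\big)\,ds.
\]
Fubini's theorem applies because $|\Gamma_w|\le2w$.

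The function $\Gamma_w$ is even and has period $2$. Let $\bar\Gamma_w$ be its mean. For fixed $z$ and $q$ uniform over a period, $B(q+z)-(q+z)$ is uniform on $[-1,1]$. Hence $G_0=\int\bar\Gamma_w\,d\nu(w)$. Let $P_w(q)=\int_0^q(\Gamma_w-\bar\Gamma_w)$. We claim that
\begin{equation}\label{eq:prim}
\bar\Gamma_w=\frac{1-(1-w)_+^3}{3}\qquad\text{and}\qquad \sup_q|P_w(q)|\le\frac{4}{3\sqrt3}\,\bar\Gamma_w.
\end{equation}
Given the claim, $G_0>0$, and integration by parts yields
\[
\Big|\int\pi\,\Gamma_w-\bar\Gamma_w\Big|\le\frac{V(\Q)}{2T}\cdot\frac{4}{3\sqrt3}\,\bar\Gamma_w.
\]
Integrating against $\nu$ proves the stated inequality.

To prove~\eqref{eq:prim}, let $d(q)=|q-B(q)|$ and $\kappa=(1-d^2)/2$. The function $\kappa$ is continuous, and $\kappa'(s)=B(s)-s$ inside each grade interval. We have
\[
|B(s)-q|-|s-q|=\sgn(s-q)\,\kappa'(s)+2d(q)\,\one[q\text{ lies between }s\text{ and }B(s)]
\]
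almost everywhere, and therefore
\begin{equation}\label{eq:gamma}
\Gamma_w(q)=\kappa(q+w)+\kappa(q-w)-2\kappa(q)+2d(q)\min\{1-d(q),w\}.
\end{equation}

\paragraph{Analyzing $w\ge1$.}
The last two terms of~\eqref{eq:gamma} add up to $-(1-d(q))^2=2\kappa(q+1)-1$. So $\Gamma_w+1$ is a sum of four translates of $\kappa$. The mean of $\kappa$ is $\frac13$, which gives $\bar\Gamma_w=\frac13$. Let $F$ be the odd primitive of $\kappa-\frac13$. It is periodic and equals $(q-q^3)/6$ on $[-1,1]$, so $|F|\le\frac1{9\sqrt3}$. Since $P_w(q)=F(q+w)+F(q-w)+2F(q+1)$, we obtain~\eqref{eq:prim}.

\paragraph{Analyzing $w<1$.}
Let $q\in[0,1]$ and $x=1-q$. Evaluating~\eqref{eq:gamma} separately for $x\ge w$ and $x<w$ gives
\[
\Gamma_w(q)=w(2-w)-2x\min\{x,w\}.
\]
Put $c=\int_0^12x\min\{x,w\}\,dx=w-w^3/3$. Then $\bar\Gamma_w=w(2-w)-c$, which is the value in~\eqref{eq:prim}. Also $2\bar\Gamma_w-c=w(1-w)^2\ge0$.

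Since $c\le\min\{w,\frac23\}$, we have $2x\min\{x,w\}\ge3cx^2$ for $x\le1/\sqrt3$. By monotonicity, $2x\min\{x,w\}\ge c$ for larger $x$. Thus $\Gamma_w-\bar\Gamma_w\le c(1-3x^2)_+$. The function $P_w$ is odd and periodic, and it vanishes at $0$ and $1$. Hence
\[
\sup|P_w|\le\int_0^1(\Gamma_w-\bar\Gamma_w)_+\le\frac{2c}{3\sqrt3}\le\frac4{3\sqrt3}\,\bar\Gamma_w.
\]

\paragraph{Optimality.}
Let $T$ be odd, and identify the rescaled range of qualities with $[-T,T]$. Let the noise be uniform on $[-1,1]$, so that the gap is $\frac12\int\pi\,\Gamma_1$ with $\Gamma_1=1-2(1-d)^2$. Put $t=1-1/\sqrt3$, take $\beta$ slightly above $3\sqrt3/8$ (so $2t\beta<1$), and let
\[
\pi=\beta\,\one_{[-t,t]}+\frac{1-2t\beta}{2T}\,\one_{[-T,T]}.
\]
This model is jointly symmetric, and $\int\pi\,\Gamma_1=\frac13-\frac{8\beta}{9\sqrt3}<0$. Meanwhile $V(\Q)/T=4\beta+O(1/T)$, which can be made arbitrarily close to $3\sqrt3/2$.
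\end{proof}

We now return to scores in $[0,1]$ and allow skewed noise. The next theorem has the assumptions of \cite[Theorem~3]{MSS}, except that $2(\gamma+1)\ge4$ is replaced by a smaller absolute constant.

\begin{theorem}\label{thm:skew}
Fix $T$, and suppose that
\begin{enumerate}
\item $\Q$ is uniform;
\item $\Q$ and $\Sc$ are jointly symmetric;
\item $\Sc$ is single-peaked both ex ante and ex post, and is probabilistic single-dipped; and
\item $\Pr[\Ds]\ge\frac{5+3\sqrt{10}}{4}\,\Pr[\Do]$.
\end{enumerate}
Then the standard ranking holds for $\ulg_T$.
\end{theorem}

The new step concerns students whose noise carries them away from the midpoint. In~\cite{MSS}, their contribution is bounded by zero and their number is controlled through $\gamma$. We show that if they are numerous, they contribute a positive amount.

\begin{proof}
We must show that $K(q,s)=|\ulg_T(s)-q|-|s-q|$ has non-negative expectation. We repeatedly use Chebyshev's inequality (Lemma~\ref{lem:cheb}). The estimate for different intervals and the estimates for $G_1$ and $G_2$ below are from~\cite{MSS}.

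\paragraph{Analyzing different intervals.}
Fix $q$, and let $s$ range over a grade interval that does not contain $q$. The Lebesgue integral of $K$ over this interval is zero. Both $K$ and $f_\Sc(s;q)$ are non-increasing as $s$ moves away from $q$. So the contribution is non-negative.

\paragraph{Analyzing a common interval.}
Rescale the interval to $[-1,1]$, and let $f(q,s)$ be the joint density. It is a constant multiple of the score density. We treat the pairs with $q<s$. The pairs with $q>s$ are handled by reflection, which preserves Assumptions 1 and 3.

Let $P_1,P_2,P_3$ be the integrals of $f$ over the regions $q<s<0$, $q<0<s$, and $0<q<s$ of $[-1,1]^2$. Let $G_1,G_2,G_3$ be the corresponding integrals of $Kf$. By single-dippedness, the functions
\[
v(q)=\int_q^0f(q,s)\,ds\quad(q<0),\qquad u(q)=\int_q^1f(q,s)\,ds
\]
are non-increasing. Let $\lambda=\sqrt{10}-3$, so that $\lambda^2+6\lambda=1$ and $0<\lambda<\frac13$.

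\begin{enumerate}
\item $q<s<0$. Here $K=-s$. Since $f$ is non-increasing in $s$, we have $G_1\ge\int_{-1}^0\frac{|q|}2v(q)\,dq\ge P_1/4$.

\item $q<0<s$. Again $K=-s$, and monotonicity in $s$ gives $G_2\ge-P_2/2$.

\item $0<q<s$. Here $K=2q-s$, and we split the region at $q=\lambda$. For fixed $s>\lambda$, the function $2q-s-\lambda$ has integral zero over $q\in[\lambda,s]$. Both it and $f$ are non-decreasing in $q$. So the part $q\ge\lambda$ contributes a non-negative amount to $G_3-\lambda P_3$. On the part $q<\lambda$ we use monotonicity in $s$, and obtain
\[
G_3-\lambda P_3\ge\int_0^\lambda\Big(\frac{3q-1}2-\lambda\Big)u(q)\,dq\ge-\Big(\frac{\lambda^2}4+\frac\lambda2\Big)u(0)=-\Big(\frac14-\lambda\Big)u(0).
\]
The second inequality holds because the bracket in the integral is negative and $u(q)\le u(0)$.
\end{enumerate}

Finally, $u(0)\le\int_{-1}^0u=P_1+P_2$. Adding the three estimates gives
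\[
G_1+G_2+G_3\ge\lambda(P_1+P_3)-\big(\tfrac34-\lambda\big)P_2.
\]
We sum over all intervals and over both orders of $q$ and $s$. In the original units,
\[
2T\cdot\gap(\ulg_T)\ge\lambda\Pr[\Ds]-\big(\tfrac34-\lambda\big)\Pr[\Do].
\]
The right side is non-negative by Assumption 4, because $\frac3{4\lambda}-1=\frac{5+3\sqrt{10}}4$.
\end{proof}

With symmetric noise, Theorem~\ref{thm:main} makes Assumption 4 unnecessary. In general it is needed, and its constant is within ten percent of the best possible.

\begin{theorem}\label{thm:lower}
For every sufficiently large odd $T$, there is an unbiased score model on $[0,1]$ that satisfies Assumptions 1--3 of Theorem~\ref{thm:skew} and has $\Pr[\Ds]>3.3\,\Pr[\Do]$, but for which $\gap(\ulg_T)<0$. In this model, $\ulg_T$ is strictly better than $\ns$ whenever $\alpha_m<\alpha_d$.
\end{theorem}

The constant does drop further if strong symmetry holds inside grade intervals. In this setting, \cite{MSS} gives the constant $3$.

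\begin{proposition}\label{prop:local}
Fix $T$. Let $\Q$ be uniform and $\Sc$ be ex-ante single-peaked. Suppose that $f_\Sc(s;q)=\ell(|s-q|)$, with $\ell$ non-increasing, whenever $\ulg_T(q)=\ulg_T(s)$. If $\Pr[\Ds]\ge(1+\frac{3\sqrt2}4)\Pr[\Do]$, then $\gap(\ulg_T)\ge0$, so under joint symmetry the standard ranking holds for $\ulg_T$.
\end{proposition}

Here $1+3\sqrt2/4<2.07$. Both results are proved in Appendix~\ref{app:proofs}.

\section{Revisiting the Experiments}\label{sec:exp}

The simulations in~\cite{MSS} use truncated normal distributions. We run no new simulations, but we show that Theorem~\ref{thm:tv} survives truncation.

Let $\ell(|\cdot|)$ be a density on $\R$ with $\ell$ non-increasing. For $q,s\in[0,1]$, put $f_\Sc(s;q)=\ell(|s-q|)/N(q)$, where $N(q)=\int_0^1\ell(|s-q|)\,ds$. Let $\tilde\Q$ have density proportional to $f_\Q/N$. With $\nu$ as in the proof of Theorem~\ref{thm:tv}, let $W$ have distribution $2w\,d\nu(w)$. For an independent $\tilde q\sim\tilde\Q$, define
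\[
\delta=\Pr[W>\tilde q]+\Pr[W>1-\tilde q].
\]
This number measures how often the noise can reach the ends of the score range. It does not depend on $T$.

\begin{corollary}\label{cor:trunc}
In the truncated model, $\gap(\ulg_T)\ge0$ whenever $\frac{2V(\tilde\Q)}{3\sqrt3\,T}+\frac32\delta\le1$.
\end{corollary}

\begin{proof}
Up to a positive factor, the gap equals the gap of the untruncated model with prior $\tilde\Q$, minus the contribution of scores outside $[0,1]$. By Theorem~\ref{thm:tv}, it suffices to bound this contribution by $\frac32\delta G_0$.

Rescale as in that proof, and note that $\kappa$ vanishes at both ends of the range. Scores above the range contribute to $\Gamma_w(q)$ only if $q+w$ lies above it. They then contribute
\[
\kappa(q+w)\le\tfrac12\big(1-(1-w)_+^2\big)\le\tfrac32\bar\Gamma_w.
\]
The lower end is analogous. Let $n(w)$ be the expected number of ends within distance $w$ of $\tilde q$, so that $\E[n(W)]=\delta$. The function $n$ is non-decreasing. By~\eqref{eq:prim}, $\bar\Gamma_w$ is concave and vanishes at $0$, so $\bar\Gamma_w/w$ is non-increasing. By Lemma~\ref{lem:cheb}, the contribution is at most
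\[
\tfrac32\,\E\Big[n(W)\frac{\bar\Gamma_W}{2W}\Big]\le\tfrac32\,\delta\,\E\Big[\frac{\bar\Gamma_W}{2W}\Big]=\tfrac32\,\delta\,G_0.\qedhere
\]
\end{proof}

The default parameters in~\cite{MSS} are a prior mean of $0.65$, a prior standard deviation of $0.12$, and a noise standard deviation of $0.015$. Here $\max f_\Q<3.34$, $f_\Q(0.1)+f_\Q(0.9)<0.39$, $\Pr[q\notin[0.1,0.9]]<0.018$, and $\Pr[W>0.1]<10^{-6}$. The factor $1/N$ is within $10^{-9}$ of $1$ on $[0.1,0.9]$, and it increases to less than $2.001$ at each end. It follows that $V(\tilde\Q)<7.5$ and $\delta<0.04$. Hence the gap is non-negative for every $T\ge4$. This prior is not symmetric about $\frac12$, so the performance difference~\eqref{eq:perf} also contains the inflation term.

\section{Discussion}

Under the other assumptions of~\cite{MSS}, the concentration condition is unnecessary for symmetric noise and cannot be dropped for skewed noise. Three questions remain.

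\smallskip\noindent\textbf{The optimal constant.}
The best constant in Theorem~\ref{thm:skew} lies between $3.3$ and $3.63$. Our upper bound treats each grade interval separately, although single-dippedness also links neighboring intervals.

\smallskip\noindent\textbf{Inflating schemes.}
By~\eqref{eq:perf}, a scheme with positive inflation beats numerical scoring when $\alpha_d/\alpha_m$ is close to $1$. How large must this ratio be for numerical scoring to beat all schemes, including the inflating ones?

\smallskip\noindent\textbf{More evaluations.}
The simulations in~\cite{MSS} indicate that the ranking reverses after several evaluations. Our results do not address that regime, since the first letter grade already pulls qualities toward the midpoints and so changes the prior.

\begin{thebibliography}{99}
\bibitem{And} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the AMS}, 6:170--176, 1955.
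\bibitem{Chen} T.~Chen. Non-asymptotic moment bounds for random variables rounded to non-uniformly spaced sets. arXiv:2007.11041, 2020.
\bibitem{DG} P.~Dubey and J.~Geanakoplos. Grading exams: 100, 99, 98, \dots\ or A, B, C? \emph{Games and Economic Behavior}, 69(1):72--94, 2010.
\bibitem{DL} L.~D\"umbgen and C.~Leuenberger. Explicit bounds for the approximation error in Benford's law. \emph{Electronic Communications in Probability}, 13, 2008. arXiv:0705.4488.
\bibitem{Khi} A.~Ya. Khintchine. On unimodal distributions. \emph{Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.}, 2:1--7, 1938.
\bibitem{Liu} Y.~Liu. A theory of grade inflation. arXiv:2612.23834, 2026.
\bibitem{MSS} E.~Micha, S.~Sekar, and N.~Shah. What is best for students, numerical scores or letter grades? In \emph{Proceedings of IJCAI}, 2024. arXiv:2406.15405.
\bibitem{Sch} L.~Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Transactions on Communication Technology}, 12(4):162--165, 1964.
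\bibitem{SY} J.~G. Shanthikumar and D.~D. Yao. Bivariate characterization of some stochastic order relations. \emph{Advances in Applied Probability}, 23(3):642--659, 1991.
\bibitem{TK} A.~Tversky and D.~Kahneman. Advances in prospect theory: Cumulative representation of uncertainty. \emph{Journal of Risk and Uncertainty}, 5:297--323, 1992.
\end{thebibliography}

\appendix

\section{Useful Lemmas}\label{app:lemmas}

\begin{lemma}[Chebyshev]\label{lem:cheb}
Let $X$ be a real random variable, and let $\phi,\psi$ be monotone in the same direction. Then $\E[\phi(X)\psi(X)]\ge\E[\phi(X)]\,\E[\psi(X)]$, provided the expectations are finite. The inequality is reversed for opposite directions.
\end{lemma}

\begin{proof}
Take the expectation of $(\phi(X)-\phi(X'))(\psi(X)-\psi(X'))$ for an independent copy $X'$.
\end{proof}

\begin{lemma}\label{lem:tri}
Let $M$ and $w$ be positive, locally Lipschitz functions on an open interval, with $|w'|+w|M'|/M\le1$ almost everywhere. Put $\theta(q,y)=2M(q)(w(q)-y)_+/w(q)^2$ for $y\ge0$. Then $\theta(q',y+|q'-q|)\le\theta(q,y)$ for all $q,q'$ in the interval.
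\end{lemma}

\begin{proof}
Where $y<w$, we have $\partial_y\theta=-2M/w^2$ and, for almost every $q$,
\[
|\partial_q\theta|=2\Big|\frac{M'(w-y)}{w^2}+\frac{Mw'(2y-w)}{w^3}\Big|\le\frac{2M}{w^2}\Big(\frac{w|M'|}M+|w'|\Big)\le\frac{2M}{w^2}.
\]
Elsewhere $\theta=0$. So along the segment from $(q,y)$ to $(q',y+|q'-q|)$, the function $\theta$ is Lipschitz with non-positive derivative almost everywhere.
\end{proof}

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale $[0,1]$ to $[-T,T]$, so that the grade midpoints are even integers. Let $K$ be as in the proof of Theorem~\ref{thm:skew}. We first build a periodic kernel with the desired behavior, and then complete it to an unbiased score model.

\paragraph{A periodic kernel.}
Let $H=3.31$ and $C=1+H/2$. For $q\in[0,1)$, let $u(q)$ be the median of $C-2$, $H(1-q)$, and $C$. For $q\in[-1,1)$ and $s>q$, define
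\[
k(q,s)=\begin{cases}
(C-1)/|q| & \text{if } q<s<0,\\
1 & \text{if } q<0\le s<1,\\
u(q)/(1-q) & \text{if } 0\le q<s<1,\\
(C-u(q))/2 & \text{if } q\ge0\text{ and }1\le s<3,\\
0&\text{otherwise.}
\end{cases}
\]
Extend it by $k(q+2,s+2)=k(q,s)$. Each row $k(q,\cdot)$ has mass $C$ and is supported in $[q,q+3]$.

On $[0,1)$, the function $(C-u)/2$ is non-decreasing with values in $[0,1]$, and $u(q)/(1-q)$ is non-decreasing and at least $C$. On $[-1,0)$, the function $(C-1)/|q|$ is increasing and at least $1$. Hence, on $s>q$, the kernel $k$ is non-increasing in $s$ and non-decreasing in $q$.

Let $J_{\rm same}$, $J_{\rm opp}$, and $J_{\rm gap}$ be the integrals of $k$ against $\one_{\Ds}$, $\one_{\Do}$, and $K$, with $q$ ranging over one period. We have $\int_0^1u=H/2$ and $\int_0^1(q-\frac12)u(q)\,dq=\frac1{3H^2}-\frac14$. Therefore $J_{\rm same}=H$, $J_{\rm opp}=1$, and
\[
J_{\rm gap}=\frac{C-1}4-\frac12+\int_0^1\frac{3q-1}2\,u(q)\,dq=\frac H4-\frac78+\frac1{2H^2}<-0.001.
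\]

\paragraph{Smoothing and cutting.}
Let $\varphi$ be a smooth probability density supported in $[-\eta,\eta]$, where $\eta<1$. By continuity of translation in $L^1$, we can fix $\eta$ so small that the kernel $\int\varphi(t)k(q-t,s-t)\,dt$ still has $J_{\rm same}>3.3J_{\rm opp}$ and $J_{\rm gap}<0$. From now on, these symbols refer to the smoothed kernel. Define
\[
k^+(q,s)=\int\varphi(t)\,k(q-t,s-t)\,\one[q-t\ge2-T]\,\one[s-t\le T-2]\,dt\qquad(s>q),
\]
and $k^-(q,s)=k^+(-q,-s)$ for $s<q$. The kernel $k^+$ inherits both monotonicity properties of $k$.

Let $r(q)=T-|q|$, $a^\pm(q)=\int k^\pm\,ds$, and $b^\pm(q)=\int|s-q|\,k^\pm\,ds$. Up to reflection, $a^\pm$ and $b^\pm$ are convolutions of $\varphi$ with functions bounded by $3C$. So they and their derivatives are bounded independently of $T$. They vanish where $r\le1$. Where $r\ge6$, the cut has no effect and $a^\pm=C$.

\paragraph{Completing the model.}
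For small $\varepsilon>0$, put
\[
M^\pm=\tfrac12-\varepsilon a^\pm,\qquad w^\pm=\frac{r/4-3\varepsilon b^\pm}{M^\pm}.
\]
Let $\theta^\pm$ be the corresponding functions from Lemma~\ref{lem:tri}, and set
\[
f_\Sc(s;q)=\varepsilon k^\pm(q,s)+\theta^\pm(q,|s-q|)\qquad\text{for }\pm(s-q)>0.
\]
Recall that $(M^\pm)'$ vanishes where $r\ge6$. Uniformly in $q$ and $T$, we therefore have
\[
w^\pm=\big(\tfrac12+O(\varepsilon)\big)r,\qquad |(w^\pm)'|\le\tfrac12+O(\varepsilon),\qquad w^\pm|(M^\pm)'|/M^\pm=O(\varepsilon).
\]
Fix $\varepsilon$, independently of $T$, so that $M^\pm>0$, $0<w^\pm\le r$, and Lemma~\ref{lem:tri} applies.

Each side of $q$ carries mass $\varepsilon a^\pm+M^\pm=\frac12$ and absolute first moment $\varepsilon b^\pm+M^\pm w^\pm/3=r/12$. So $f_\Sc(\cdot\,;q)$ is a density on $[-T,T]$ with mean $q$. With the uniform prior, joint symmetry and ex-ante single-peakedness hold by construction. Ex-post single-peakedness follows from the monotonicity of $k^\pm$ and Lemma~\ref{lem:tri}.

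For $q<x$, we have $\Pr[q\le s\le x\mid q]=\frac12-\Pr[s>x\mid q]$. This is non-increasing in $q$ by ex-post single-peakedness. The case $q>x$ is symmetric, so the model is probabilistic single-dipped.

\paragraph{Evaluating the model.}
For each $q$, the terms $\theta^\pm$ have mass at most $1$ and height $O(1/r)$. So they contribute $O(\min\{1,1/r\})$ to the conditional probabilities of $\Ds$ and $\Do$.

The same bound holds for their contribution to $\E[K\mid q]$. Indeed, each is a mixture of indicators of intervals with one endpoint at $q$, with total weight $O(1/r)$. The integral of $K(q,\cdot)$ over such an interval is at most $4$ in absolute value, because $|K|\le1$ and full grade intervals not containing $q$ contribute zero.

Averaged over $q$, these contributions are $O(\log T/T)$. The rows of $k^\pm$ with $r<6$ contribute $O(1/T)$. Hence, as $T\to\infty$ through odd integers,
\[
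\big(\Pr[\Ds],\ \Pr[\Do],\ \E[K]\big)\longrightarrow\varepsilon\,(J_{\rm same},J_{\rm opp},J_{\rm gap}).
\]
Both strict inequalities therefore hold for large $T$. The last claim of the theorem follows from~\eqref{eq:perf}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
As in Theorem~\ref{thm:skew}, pairs in different intervals contribute a non-negative amount. Rescale a common interval to $[-1,1]$, and put $\lambda=2\sqrt2/9$. Since $(\lambda+\frac13)/\lambda=1+\frac{3\sqrt2}4$, it suffices to show that
\[
K-\lambda\one_{\Ds}+(\lambda+\tfrac13)\one_{\Do}
\]
has a non-negative integral against $\ell(|s-q|)$ over $[-1,1]^2$. By reflection and by decomposing $\ell$ into indicators, it is enough to treat its integral $\Phi(w)$ over the band $0<s-q<w$, for $w\in(0,2]$.

Integrating along the line $s-q=w$ gives
\[
\Phi'(w)=\begin{cases}
1-3w+\frac32w^2-2\lambda(1-w)+(\lambda+\frac13)w&\text{if }w\le1,\\[2pt]
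(2-w)\big(\lambda+\frac13-\frac w2\big)&\text{if }1\le w\le2.
\end{cases}
\]
For $w\le1$, this yields $\Phi(w)=\frac w2\big(w-\frac{4-\sqrt2}3\big)^2\ge0$. On $[1,2]$, the function $\Phi$ first increases and then decreases, and $\Phi(2)=-\frac13-\lambda+(\lambda+\frac13)=0$. So $\Phi\ge0$ throughout.
\end{proof}

\end{document}
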